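\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Dbar}{\overline{D}}

\title{A Short Proof of the Query Lower Bounds\\ for Seven Tournament Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tournament solution selects winners from the outcomes of all pairwise comparisons among $n$ alternatives. Maiti and Dey proved that deterministic and zero-error randomized algorithms need $\Omega(n^2)$ comparisons to compute any one of seven solutions: the Copeland, Slater, Markov, bipartisan, uncovered and Banks sets, and the top cycle. We give a short proof. For each solution we exhibit one fixed tournament in which reversing any one of $\Omega(n^2)$ edges changes the answer. No adaptive adversary or input distribution is needed, and the argument also covers any fixed error probability below $1/2$. We then reprove their algorithmic result in a sharper form. If the algorithm is given $k\le n$ and is promised that the top cycle has at most $k$ vertices, then $O(n+k^2)$ queries suffice for all seven solutions, and this is optimal up to a constant factor.
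\end{abstract}

\section{Introduction}

A tournament records a winner for every pair of alternatives, as in a round-robin competition or a series of majority votes. These outcomes may contain cycles, so there are several reasonable ways to choose the overall winners. They are known as \emph{tournament solutions}~\cite{Las97,BBH16}. When comparisons are expensive, one asks how many of them must be made before the winners are known.

Maiti and Dey~\cite{MD}, extending Dey~\cite{Dey17}, answered this question for the seven solutions named in the abstract. Their main theorem is that each requires $\Omega(n^2)$ queries, deterministically and in expectation for zero-error randomized algorithms. For odd $n$, they show that the Copeland, Slater and Markov sets require all $\binom n2$ queries. They complement this with an algorithm for tournaments whose top cycle is known to be small.

\subsection{Motivation}

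An edge must be queried if reversing it, and nothing else, changes the answer. The proofs in~\cite{MD} use this principle for the Copeland, Slater and Markov sets and for the top cycle. Most of the work there goes into the other three solutions. The bipartisan set has its own construction, supported by three lemmas. The uncovered set and the Banks set each have an adaptive adversary, and their randomized bound needs a distribution on exponentially many tournaments and an analysis of waiting times. We show that the single-edge principle is enough in all seven cases.

\subsection{Our Contribution}

\begin{itemize}
\item For the bipartisan set we dispense with a separate construction. Two linear equations show that every edge of the cyclic tournament must be queried [Lemma~\ref{lem:cyclic}]. For odd $n$, this also improves $\Omega(n^2)$ to the exact zero-error value $\binom n2$.

\item For the uncovered set and the Banks set we replace both adversaries and the probabilistic analysis by one tournament [Lemma~\ref{lem:banks}]. The earlier proof asks whether one particular vertex is a winner. We instead place about $n/2$ losers so that each can become a winner through any one of about $n/2$ reversals.

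\item The deterministic and randomized lower bounds then follow together, even with any fixed error probability below $1/2$ [Theorem~\ref{thm:main}]. We use no outside result beyond the fact that the seven solutions are well defined. In particular, we do not need Yao's lemma, the inclusion of the bipartisan set in the uncovered set, or the degree bound for Markov winners from~\cite{KSW17}, all of which are used in~\cite{MD}.

\item Under the promise that the top cycle has at most $k$ vertices, for a given $k\le n$, repeating a knockout competition yields all seven solutions with $O(n+k^2)$ queries. This is optimal up to a constant factor [Theorems~\ref{thm:upper} and~\ref{thm:tight}]. The bound in~\cite{MD} is $O\bigl(nk+n\log(n/k)/\log\frac{k}{k-1}\bigr)$.
\end{itemize}

\subsection{Related Work}

Counting the single changes that alter an answer is the classical \emph{sensitivity} method; see Nisan~\cite{Nis91}. From~\cite{MD} we keep the use of the cyclic tournament for the Copeland, Slater and Markov sets, the instance for the top cycle, and the padding for even $n$. Lemma~\ref{lem:dominant} is standard and appears there for the top cycle; we include its proof. The Copeland bound was found independently by Goyal, Jayapaul and Raman~\cite{GJR17}.

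Single reversals in a regular tournament also give bounded-error lower bounds for finding one Copeland winner (Mande, Paraashar and Saurabh~\cite{MPS23}) and one strong king (Ismaili Alaoui and Mande~\cite{IM25}). The latter paper uses the complementary neighborhoods in the cyclic tournament that we use for the bipartisan set. It also creates a king in a digraph by adding one edge towards a dominating pair, which is close in spirit to Lemma~\ref{lem:banks}. Contet, Grandi and Mengin~\cite{CGM26} study smallest certificates that a given vertex loses.

Arora and Kumar~\cite{AK26} study quantum queries and refer to~\cite{MD} for the classical bounds. Their quantum lower bounds include $\Omega(n^2)$ for the Copeland set and $\Omega(n^{3/2})$ for the uncovered set; we have not compared our construction with the one behind the latter bound. They locate the top cycle as a prefix of a Hamiltonian path obtained by sorting, following the connection made in~\cite{BN90}. Our algorithm rests on a similar observation. It is textbook tree selection~\cite[Section 5.2.3]{Knu98}, stopped after $k$ outputs. Beretta et al.~\cite{BNTV21} give an optimal algorithm for the Copeland set in terms of a different parameter, the number of losses of a winner.

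\subsection*{Organization}

Section~\ref{sec:prelim} contains the definitions and two standard lemmas. Section~\ref{sec:lower} proves the main theorem, Section~\ref{sec:small} treats small top cycles, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tournaments and Tournament Solutions}

A tournament $T$ is an orientation of the complete graph on a set $V$ of $n$ vertices. We write $x\succ y$, and say that $x$ \emph{beats} $y$, if their edge points to $y$. For sets, $X\succ Y$ means that $x\succ y$ for all $x\in X$ and $y\in Y$. Put $D(x)=\{y:x\succ y\}$ and $\Dbar(x)=\{y:y\succ x\}$. The subtournament induced on $X$ is $T[X]$. A set is \emph{transitive} if it contains no directed cycle, and its \emph{top} is then the member that beats all the others.

Throughout, $f$ denotes one of the following seven solutions.

\begin{itemize}
\item \textbf{Copeland set:} the vertices $x$ maximizing $|D(x)|$.

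\item \textbf{Slater set:} the vertices that come first in some \emph{Slater order}, that is, a linear order agreeing with as many edges as possible.

\item \textbf{Markov set:} the vertices of largest probability under the unique distribution $p$ on $V$ satisfying
\begin{equation}\label{eq:markov}
p(x)\,|\Dbar(x)|=p(D(x))\qquad\text{for all }x\in V.
\end{equation}
These are the stationarity equations of the chain that moves from $x$ to each vertex of $\Dbar(x)$ with probability $1/(n-1)$, and otherwise stays at $x$.

\item \textbf{Bipartisan set:} the support of the unique distribution $p$ on $V$ satisfying
\begin{equation}\label{eq:bp}
g(x):=p(D(x))-p(\Dbar(x))\le 0\qquad\text{for all }x\in V.
\end{equation}

\item \textbf{Uncovered set:} the vertices that are not covered, where $y$ \emph{covers} $x$ if $y\succ x$ and $D(x)\subseteq D(y)$.

\item \textbf{Banks set:} the tops of the inclusion-maximal transitive sets.

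\item \textbf{Top cycle:} the smallest dominant set, where a nonempty set $C$ is \emph{dominant} if $C\succ V\setminus C$. Dominant sets are nested.
\end{itemize}

The existence and uniqueness of the two distributions are part of the standard definitions~\cite{LLL93,Las97,BBH16}. Each solution is nonempty and commutes with relabeling the vertices. The Banks set lies in the uncovered set, because a vertex covering the top of a transitive set can be added to that set.

The lower bounds need the next lemma only to pass from odd to even $n$. Its main use is in Section~\ref{sec:small}.

\begin{lemma}\label{lem:dominant}
If $C$ is dominant in $T$, then $f(T)=f(T[C])$.
\end{lemma}

\begin{proof}
We may assume that $L=V\setminus C$ is nonempty.
\begin{itemize}
\item \textbf{Copeland set:} Adding $L$ raises every out-degree in $C$ by $|L|$, while out-degrees in $L$ are less than $|L|$.

\item \textbf{Slater set:} The agreements inside $C$, inside $L$, and between them can be maximized simultaneously. So the Slater orders of $T$ consist exactly of a Slater order of $T[C]$ followed by one of $T[L]$.

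\item \textbf{Markov and bipartisan sets:} Extend the distribution for $T[C]$ by zero. Condition \eqref{eq:markov} or \eqref{eq:bp} is unchanged at $x\in C$. It holds at $x\in L$ because $p(x)=p(D(x))=0$. By uniqueness, this is the distribution for $T$.

\item \textbf{Uncovered set:} Vertices of $C$ cover those of $L$ and are not covered by them. Covering within $C$ is unchanged.

\item \textbf{Banks set:} No cycle meets both $C$ and $L$. So the maximal transitive sets of $T$ are the unions of one from $T[C]$ and one from $T[L]$, and the top lies in the first.

\item \textbf{Top cycle:} A subset of $C$ is dominant in $T[C]$ exactly when it is dominant in $T$.\qedhere
\end{itemize}
\end{proof}

\subsection{Query Model}

An algorithm knows $V$ and learns the direction of one edge of its choice with each query. It computes $f$ \emph{with error $\delta$} if, on every input $T$, it outputs $f(T)$ with probability at least $1-\delta$. Its \emph{cost} is its expected number of queries on a worst-case input. The deterministic and randomized algorithms of~\cite{MD} both have $\delta=0$.

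\subsection{Sensitive Edges}

An edge of $T$ is \emph{sensitive} for $f$ if reversing it changes $f(T)$.

\begin{lemma}\label{lem:sens}
If some tournament on $V$ has $s$ sensitive edges for $f$, then every algorithm computing $f$ with error $\delta<1/2$ has cost at least $(1-2\delta)s$.
\end{lemma}

\begin{proof}
Let $T$ be this tournament, and obtain $T'$ by reversing a sensitive edge $e$. Run the algorithm on $T$ and $T'$ with the same random choices. If the run on $T$ does not query $e$, then the two runs coincide, so at least one of them fails. Hence $e$ is queried on $T$ with probability at least $1-2\delta$. Sum over $e$.
\end{proof}

\section{Query Complexity Lower Bounds}\label{sec:lower}

It remains to find tournaments with many sensitive edges. For $n=2m+1\ge3$, the \emph{cyclic tournament} has vertex set $\mathbb Z_n$, and each $x$ beats $x+1,\dots,x+m$.

\begin{lemma}\label{lem:cyclic}
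Every edge of the cyclic tournament is sensitive for the Copeland, Slater, Markov and bipartisan sets.
\end{lemma}

\begin{proof}
By rotational symmetry, each solution equals $V$. Reverse an edge $u\succ v$. Now $u$ has two more losses than wins, $v$ has two more wins than losses, and every other vertex is balanced. We show that none of the four solutions still equals $V$.
\begin{itemize}
\item \textbf{Copeland set:} The vertex $u$ has fewer wins than $v$.

\item \textbf{Slater set:} An order that starts with $u$ is improved by moving $u$ to the end.

\item \textbf{Markov set:} The uniform distribution violates \eqref{eq:markov} at $u$.

\item \textbf{Bipartisan set:} Suppose that the distribution $p$ in \eqref{eq:bp} is positive everywhere. We have $\sum_x p(x)g(x)=0$, since the two terms from each edge cancel. Thus $g(x)=0$ for every $x$.

Let $w=v+m$. Before the reversal, $D(w)=\Dbar(v)$. So after it, $u$ loses to both $v$ and $w$, and every vertex outside $\{u,v,w\}$ loses to exactly one of them. Also $v\succ w$. These facts and the degrees noted above give
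\[
0=g(v)+g(w)=2p(u)+p(w)-p(v),\qquad
0=\sum_x g(x)=2p(u)-2p(v).
\]
Hence $p(u)+p(w)=0$, a contradiction.\qedhere
\end{itemize}
\end{proof}

We turn to the uncovered set and the Banks set.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,
  block/.style={draw,rounded corners,minimum width=1.9cm,minimum height=.9cm},
  vertex/.style={draw,circle,minimum size=.7cm}]
\node[block] (A) at (0,0) {$A\setminus\{y\}$};
\node[block] (B) at (7,0) {$B$};
\node[vertex] (y) at (3.5,1.2) {$y$};
\node[vertex] (w) at (3.5,3) {$w$};
\draw[->,line width=1.8pt] (A) -- (B);
\draw[->,line width=1.8pt] (y) -- (B);
\draw[->] (A) -- (y);
\draw[->] (y) -- (w);
\draw[->] (B) -- (w);
\draw[->] (w) -- (A);
\end{tikzpicture}
\caption{The tournament of Lemma~\ref{lem:banks}. All edges represented by thick arrows are sensitive.}\label{fig:banks}
\end{figure}

\begin{lemma}\label{lem:banks}
For $n\ge3$, some tournament on $n$ vertices has at least $\lfloor (n-1)^2/4\rfloor$ edges that are sensitive for both the uncovered set and the Banks set.
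\end{lemma}

\begin{proof}
Set aside a vertex $w$, split the others as evenly as possible into $A$ and $B$, and pick $y\in A$. Orient the edges so that
\[
A\succ B,\qquad A\setminus\{y\}\succ\{y\},\qquad \Dbar(w)=B\cup\{y\},
\]
and arbitrarily otherwise (Figure~\ref{fig:banks}). Every $b\in B$ is covered by $y$, since $D(b)\subseteq B\cup\{w\}=D(y)$. So $b$ belongs to neither solution.

Now reverse one edge $a\succ b$ with $a\in A$ and $b\in B$. Then $b$ beats both $a$ and $w$, so $\{b,a,w\}$ is transitive with top $b$. A vertex outside this triple that beats $w$ lies in $B\cup\{y\}$, and therefore loses to $a$. Hence $b$ is still the top when the triple is extended to a maximal transitive set. Thus $b$ has entered the Banks set, and so also the uncovered set. All $|A||B|$ edges between $A$ and $B$ are therefore sensitive.
\end{proof}

For the top cycle we use the instance from~\cite{MD}.

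\begin{lemma}\label{lem:tc}
For $n\ge5$, some tournament on $n$ vertices has at least $\lfloor n^2/4\rfloor$ sensitive edges for the top cycle.
\end{lemma}

\begin{proof}
Split $V$ into $A\succ B$ with $|A|=\lceil n/2\rceil$, and let $T[A]$ contain a directed cycle through all of $A$. The cycle enters every nonempty proper subset of $A$, so the top cycle is $A$. After any edge between $A$ and $B$ is reversed, $A$ is no longer dominant.
\end{proof}

The main theorem follows. Its case $\delta=0$ contains all eight lower-bound theorems of~\cite{MD}.

\begin{theorem}\label{thm:main}
Let $n\ge5$ and $0\le\delta<1/2$. Every algorithm computing $f$ on $n$-vertex tournaments with error $\delta$ has cost at least $(1-2\delta)s$, where
\[
s=\begin{cases}
\binom n2 & \text{for the Copeland, Slater, Markov and bipartisan sets, $n$ odd,}\\[2pt]
\binom{n-1}2 & \text{for the same four solutions, $n$ even,}\\[2pt]
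\lfloor (n-1)^2/4\rfloor & \text{for the uncovered set and the Banks set,}\\[2pt]
\lfloor n^2/4\rfloor & \text{for the top cycle.}
\end{cases}
\]
In particular, for fixed $\delta$, each of the seven solutions requires $\Omega(n^2)$ queries.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sens} to the tournaments of Lemmas~\ref{lem:cyclic}--\ref{lem:tc}. For the second line, take the cyclic tournament on $n-1$ vertices and add a vertex that loses to all of them. Its $\binom{n-1}2$ original edges remain sensitive by Lemma~\ref{lem:dominant}.
\end{proof}

Since querying every edge always suffices, the first line is exact when $\delta=0$.

\section{Tournaments with a Small Top Cycle}\label{sec:small}

In this section the algorithm is given an integer $k$ with $1\le k\le n$. It has to be correct only on tournaments whose top cycle has at most $k$ vertices. This is the same promise as in~\cite{MD}.

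\begin{theorem}\label{thm:upper}
If the top cycle is promised to have at most $k$ vertices, then all seven solutions can be computed deterministically with at most
\[
n-1+(k-1)\lceil\log_2 n\rceil+\binom k2=O(n+k^2)
\]
queries.
\end{theorem}

\begin{proof}
Place the vertices at the leaves of a balanced binary tree and play a knockout competition, using $n-1$ queries. Remove the champion from its leaf. Replay the matches on the path from that leaf to the root, giving a bye to any vertex without an opponent. This produces a new champion with at most $\lceil\log_2n\rceil$ queries. Repeat until there is a set $S$ of $k$ champions. Query all edges inside $S$ and output $f(T[S])$.

Let $C$ be the top cycle. Members of $C$ lose only to members of $C$, so the champion belongs to $C$ as long as any member of $C$ remains. Hence $C\subseteq S$. The set $C$ is dominant in both $T[S]$ and $T$, so Lemma~\ref{lem:dominant} gives $f(T[S])=f(T[C])=f(T)$. Finally, $k\lceil\log_2n\rceil\le k^2+\lceil\log_2n\rceil^2=O(k^2+n)$.
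\end{proof}

As $n+k^2\le2nk$, this implies both upper-bound theorems of~\cite{MD}. Neither term can be dropped.

\begin{theorem}\label{thm:tight}
Fix $0\le\delta<1/2$ and let $n\ge2$. Under the same promise, computing any one of the seven solutions with error $\delta$ has cost $\Omega(n+k^2)$.
\end{theorem}

\begin{proof}
Any tournament on $k$ vertices can be padded with $n-k$ vertices that lose to all of them. The result satisfies the promise and, by Lemma~\ref{lem:dominant}, has the same solution. So Theorem~\ref{thm:main} gives $\Omega(k^2)$ for $k\ge5$.

It remains to prove $\Omega(n)$, for which we follow~\cite{MPS23}. Take a transitive tournament and a vertex $x$ other than its top. Reversing all edges entering $x$ preserves the promise and changes the solution from the singleton containing the top to $\{x\}$. As in Lemma~\ref{lem:sens}, the runs on the two inputs coincide unless one of these edges is queried. On the transitive input, this must therefore happen with probability at least $1-2\delta$. The $n-1$ edge sets are disjoint, so the cost is at least $(1-2\delta)(n-1)$.
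\end{proof}

\section{Conclusion and Future Directions}\label{sec:con}

All seven lower bounds of Maiti and Dey follow from counting sensitive edges in three explicit tournaments. When the top cycle is promised to have at most $k$ vertices, the query complexity is $\Theta(n+k^2)$. Our argument does not give the exact zero-error complexity of the first four solutions for even $n$, or of the uncovered set, the Banks set and the top cycle. It would also be interesting to know which general axioms force a tournament solution to have quadratically many sensitive edges on some input.

\end{document}
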